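# Co-Training with Noisy Views: A Tight Reduction to Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training learns a classifier from unlabeled examples that come in two views. Blum and Mitchell [BM98] analyzed it for views that are independent given the label. Balcan, Blum, and Yang [BBY04] replaced independence by a much weaker *expansion* condition. Their theorem needs noise-free views and a class that is learnable from positive data alone, which excludes even halfspaces in the plane. They analyzed noise only heuristically.

We remove both restrictions by a reduction that applies to arbitrary classes and marginals. Suppose that both labels have expansion $\phi$, an initial predictor has covariance $\gamma$ with the label, and each view predicts the label up to error $\eta\lesssim\phi\gamma$. Using no labels and polynomially many calls to single-view agnostic learners, we reach the optimal error $O(\eta/\phi)+\varepsilon$. The learners may be approximate: the largest approximation ratio that a black-box reduction can tolerate is $1+\Theta(\phi\gamma)$.

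We also obtain the following results.

1. **One expanding label.** We prove a noise guarantee in the original setting of [BBY04], where only the positive label expands.
2. **One labeled example.** Polytopes, convex sets, and polynomial threshold functions over Gaussian views, and $\mathsf{AC}^0$ over uniform views, can be co-trained with noise and without an initial predictor.
3. **A tight exponent.** For noisy Gaussian halfspaces, the running time scales with the dimension as $d^{O(1/\phi^2)}$. We prove a matching statistical query lower bound.

## 1 Introduction

In the co-training model [BM98], every example has two descriptions, or *views*, and either one suffices to classify it. A web page has its own text and the text of the links that point to it. An image has a caption, or a second crop. Since both views carry the same label, unlabeled pairs constrain the classifier. Blum and Mitchell showed that if the views are independent given the label, then unlabeled data boosts any weak predictor to arbitrary accuracy, for every class that is learnable with random classification noise.

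Views are rarely independent. Balcan, Blum, and Yang proposed asking only that the pairs with a given label form a well-connected graph. For a random example $(x_1,x_2,y)$ and sets $S_1,S_2$, write
$$
\operatorname{dis}_c(S_1,S_2)=\Pr\big[y=c,\ \mathbf 1_{S_1}(x_1)\ne\mathbf 1_{S_2}(x_2)\big].
$$

**Definition 1 (Expansion).** Let $\phi\in(0,1]$ and $\eta\ge0$. The label $c\in\{0,1\}$ is *$(\phi,\eta)$-expanding* if, for all measurable $S_1,S_2$,
$$
\operatorname{dis}_c(S_1,S_2)\ge\phi\min\Big\{\Pr[y=c,x_1\in S_1,x_2\in S_2],\ \Pr[y=c,x_1\notin S_1,x_2\notin S_2]\Big\}-\eta .
$$

The case $\eta=0$ is the definition of [BBY04]. Their algorithm grows a set of known positives by passing it back and forth between the views. The analysis requires that no negative example ever enters this set. The class must therefore be learnable from positive data alone, which few classes are [Nat87, LMZ26], and the views must be perfect. For imperfect views, they give a heuristic calculation and experiments.

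Blum and Balcan [BB07] later posed efficient co-training beyond independence, for linear separators, as an open problem. Blum and Mansour [BM17] solved the case of homogeneous separators on centered data with a margin. They assume *weak dependence*, which is considerably stronger than expansion. These results leave the following question.

> *Can general concept classes be co-trained efficiently under expansion when the views are noisy?*

**Our Contribution.** We answer this question by a reduction to agnostic learning in one view at a time.

1. **A reduction with optimal error (Theorem 3.2).** Every agnostically learnable class can be co-trained from a weak predictor to error $O(\eta/\phi)+\varepsilon$. The overhead is polynomial in all parameters, including $1/\phi$.
2. **The required accuracy of the learner (Theorems 3.2 and 3.4).** Approximation ratio $1+c_0\phi\gamma$ is sufficient. Ratio $1+C\phi\gamma$ is insufficient for every black-box reduction, even without noise.

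**Roadmap.** Sections 1.1–1.3 describe the model and results, and Section 1.4 outlines the proofs. Section 3 gives formal statements, Section 4 proves the reductions, and Section 5 derives applications. The lower bounds are proved in the appendices.

### 1.1 Co-Training with Noisy Views

An unknown distribution $\mathcal D$ generates tuples $(x_1,x_2,b,y)$ with $x_i\in\mathcal X_i$ and $b,y\in\{0,1\}$. The learner sees $(x_1,x_2,b)$. The *hint* $b$ can be any random bit, such as the output of an initial classifier. View $i$ has marginal $\mathcal D_i$ and a concept class $\mathcal H_i$.

**Assumption 1 (Noisy Views).** For $i=1,2$, some $h_i^\star\in\mathcal H_i$ satisfies $\Pr[h_i^\star(x_i)\ne y]\le\eta$.

The errors may be placed adversarially. In particular, any distribution within total variation distance $\eta/2$ of a noise-free expanding instance satisfies Assumption 1 and Definition 1.

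### 1.2 Our Main Results

#### 1.2.1 A Reduction to Agnostic Learning

A *ratio-$\alpha$ learner* for a view takes weighted, labeled examples from that view and returns a classifier with loss at most $\alpha\cdot\mathrm{opt}+\varepsilon$. An ordinary agnostic learner for the fixed marginal $\mathcal D_i$ gives $\alpha=1$.

**Informal Theorem 1.1 (see Theorem 3.2).** *Suppose that both labels expand, $\operatorname{Cov}(b,y)\ge\gamma$, and $\eta\le c_0\phi\gamma$. Then polynomially many calls to learners of ratio $1+c_0\phi\gamma$ give classifiers with error $O(\eta/\phi)+\varepsilon$.*

The ratio does not depend on $\varepsilon$. This is useful because approximation schemes can be much faster than exact agnostic learners.

#### 1.2.2 Tightness of the Reduction

Error $\Omega(\eta/\phi)$ is unavoidable (Remark 3.6). The ratio is also optimal, and the resulting running time is matched by a lower bound for a natural class.

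**Informal Theorem 1.2 (see Theorems 3.4 and 3.5).** *No black-box reduction can use learners of ratio $1+C\phi\gamma$. For halfspaces over Gaussian views, every statistical query algorithm with error $O(\eta/\phi)+\varepsilon$ has complexity $d^{\Omega(1/\phi^2)}$.*

### 1.3 Generalizations and Applications

**One expanding label.** In [BBY04], only the positive label expands, and the hint marks a $\rho$ fraction of the positives. In this setting, exact agnostic learners give error $O(\eta/(\phi\rho))+\varepsilon$ (Theorem 3.3).

**One labeled example.** If the targets have low-degree polynomial approximations, the hint can be computed from unlabeled data and a single label (Theorem 5.1). For balanced labels, this needs $\eta\lesssim\phi^2$. The final error is still $O(\eta/\phi)+\varepsilon$.

**Multi-index models.** With the approximation scheme of [DIKM26], arbitrary functions of $k$ halfspaces over Gaussian views can be co-trained in time $d^{\mathrm{poly}(k/(\phi\gamma))}$, times a factor independent of $d$ (Corollary 5.3).

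### 1.4 Technical Overview

#### 1.4.1 Challenges in Using Existing Approaches

**Issue I: Errors compound.** The algorithm of [BBY04] runs for about $\log(1/\varepsilon)/\phi$ rounds. If each round multiplies the false positives by a constant, then the noise is amplified exponentially in $1/\phi$.

**Issue II: Retraining stalls.** Suppose that each $x_1$ is paired with itself with probability $0.9$. Then every classifier is the best fit to its own pseudolabels, however well the remaining pairs expand.

**Issue III: Approximate learners pay for all the weight.** Let $f_1,f_2$ be real-valued predictors and $\Delta=f_1(x_1)-f_2(x_2)$. One could minimize $\mathbb E[\Delta^2]$ by giving its gradient to the learners. The available progress is then of order $\mathbb E[\Delta^2]$, while a ratio-$\alpha$ learner may lose an amount of order $(\alpha-1)\mathbb E|\Delta|$. Many small disagreements can make the loss exceed the progress.

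#### 1.4.2 Our Approach: Ignoring Small Disagreements

We minimize a convex penalty $\mathbb E\,\psi(\Delta)$ that vanishes for $|\Delta|\le\tau$ and has slope at most one. The bounded slope limits the effect of noise to $O(\eta)$. Each pair with weight $|\psi'(\Delta)|$ contributes at least $\tau|\psi'(\Delta)|$ to the progress, so ratio $1+\tau/2$ suffices.

The ignored pairs could cost $\tau$ in disagreement, which would force $\tau\lesssim\phi\varepsilon$. To avoid this, we also penalize the distance from the current classifier. If that classifier has error $e$, then $f_1$ is far from $\{0,1\}$ on a set of mass only $O(e)$. Small disagreements survive rounding only on that set, so they cost $O(\tau e)$. With $\tau$ a small multiple of $\phi$, expansion then shows that the error halves.

### 1.5 Takeaways and Open Problems

Under independence, co-training reduces to learning with random label noise. Under expansion, it reduces to learning with adversarial label noise, and the expansion determines how accurate that learner must be. Two questions remain.

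**Open Problem 1.** Can Theorem 5.1 tolerate noise of order $\phi$, rather than $\phi^2$, for balanced labels?

**Open Problem 2.** What is the optimal number of unlabeled pairs for an oracle-efficient algorithm?

### 1.6 Related Work

**Co-training.** The closest works are [BM98, BBY04, BM17]. Weak dependence is due to Abney [Abn02]. Balcan and Blum [BB10] give sample bounds based on agreement between views, and an efficient algorithm for halfspaces under independence. Wang and Zhou [WZ17] analyze co-training under several conditions, including insufficient views. Minimizing a surrogate for disagreement is the basis of CoBoost [CS99] and co-regularization [SNB05].

**Expansion in self-training.** Related expansion conditions underlie analyses of self-training [WSCM21], contrastive learning [HWGM21], and weak-to-strong generalization [LSV24]. Those results bound the error of a hypothesis that has a good objective value. Our concern is finding such a hypothesis efficiently.

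**Techniques.** Our descent procedure is the Frank–Wolfe method [FW56], applied to a smoothed version of Vapnik's insensitive loss. Penalizing the distance from a reference set is standard in cut improvement [AL08]. The objective for one expanding label uses a Lagrangian form of the Pessimistic-ERM program of Lee, Mehrotra, and Zampetakis [LMZ26], which covers known positives with as little mass as possible. Our statistical query bound uses the hidden-direction method of [DKS17] and the correlation argument of [FGRVX17]. Moment-matching Gaussians with deleted intervals also appear in [DKPZ24].

## 2 Preliminaries

**Notation.** We write $u_+=\max\{u,0\}$ and abbreviate $f_i(x_i)$ to $f_i$. The *error* of a classifier $g$ on view $i$ is $\Pr[g(x_i)\ne y]$. The standard Gaussian measure is $\mathcal N$, and its one-dimensional density is $\nu$. The letter $C$ denotes an absolute constant that may change between uses.

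**Statistical queries.** A statistical query (SQ) algorithm [Kea98] specifies a function of the observed example with values in $[-1,1]$. It receives the expectation of this function up to an additive *tolerance*.

**Consequences of expansion.** We use Definition 1 through the following lemma.

**Lemma 2.1.** *Suppose that label $c$ is $(\phi,\eta)$-expanding.*

*(a) For all $S_1,S_2$,*
$$
\min\{\Pr[y=c,x_1\in S_1],\ \Pr[y=c,x_1\notin S_1]\}\le\frac{2\operatorname{dis}_c(S_1,S_2)+\eta}{\phi}.
$$

*(b) For all $f_i:\mathcal X_i\to[0,1]$, there is $m_c\in[0,1]$ such that*
$$
\mathbb E\big[\mathbf 1\{y=c\}|f_1-m_c|\big]\le\frac{2\,\mathbb E[\mathbf 1\{y=c\}|f_1-f_2|]+\eta}{\phi}.
$$

*Proof.* Each probability in (a) exceeds the corresponding one in Definition 1 by at most $\operatorname{dis}_c(S_1,S_2)$. Since $\phi\le1$, (a) follows.

For (b), let $m_c$ be a median of $f_1$ given $y=c$, and apply (a) to $S_i=\{f_i>u\}$. The first probability is the minimum when $u>m_c$, and the second is when $u<m_c$. Integrate over $u\in[0,1]$. ∎

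## 3 Learning Model and Main Results

### 3.1 Approximate Agnostic Learners

A *signed weight* is a bounded random variable $w$, jointly distributed with the example. It asks for the label $\mathbf 1\{w>0\}$ with importance $|w|$. For a $\{0,1\}$-valued prediction $h$, define
$$
\operatorname{loss}_w(h)=\mathbb E\big[(w(1-2h))_+\big]=\mathbb E[w_+]-\mathbb E[wh].\tag{1}
$$
The first expression shows that the loss is subadditive in $w$. We also use this notation with $y$ in place of $h$.

**Definition 2 (Ratio-$\alpha$ Learner).** A ratio-$\alpha$ learner for view $i$ receives $\varepsilon,\delta$, and samples $(x_i,w)$ with $x_i\sim\mathcal D_i$ and $|w|\le1$. With probability $1-\delta$, it returns $h:\mathcal X_i\to\{0,1\}$, not necessarily in $\mathcal H_i$, such that
$$
\operatorname{loss}_w(h)\le\alpha\inf_{h'\in\mathcal H_i}\operatorname{loss}_w(h')+\varepsilon .
$$

**Lemma 3.1.** *Each of the following conversions has polynomial overhead.*

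*(a) An agnostic learner with error $\mathrm{opt}+\varepsilon$ under $\mathcal D_i$ gives a ratio-$1$ learner.*

*(b) A learner with error $\alpha\cdot\mathrm{opt}+\varepsilon$, under every marginal of density $O(1/\varepsilon)$ relative to $\mathcal D_i$, gives a ratio-$\alpha$ learner.*

*Proof.* For (a), assign label $1$ with probability $(1+w)/2$, as in [KK09]. The error of $h$ is then $\frac12+\frac12\mathbb E[w]-\mathbb E[wh]$, which differs from (1) by a constant.

For (b), estimate $\mathbb E|w|$ within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, any hypothesis is valid. Otherwise $\mathbb E|w|\ge\varepsilon/2$. Keep each example with probability $|w|$ and label it $\mathbf 1\{w>0\}$. The new marginal has density at most $2/\varepsilon$, and the error under it is $\operatorname{loss}_w(h)/\mathbb E|w|$.

In both cases, repetition and validation amplify the confidence. ∎

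### 3.2 Main Results

We call an algorithm an *efficient reduction* if its number of calls to the learners, and the inverse accuracy of those calls, are polynomial in the inverses of the input parameters. Its time and sample size must be polynomial in these quantities, in $\log(1/\delta)$, and in the running time of the learners. Fix $c_0=10^{-6}$. We have not optimized constants.

**Theorem 3.2 (Co-Training from a Weak Predictor).** *Suppose that Assumption 1 holds, both labels are $(\phi,\eta)$-expanding, $\operatorname{Cov}(b,y)\ge\gamma>0$, and $\eta\le c_0\phi\gamma$. Suppose that both views have learners of ratio $\alpha\le1+c_0\phi\gamma$. Given $\phi,\gamma,\varepsilon$, an efficient reduction outputs a classifier for each view. With probability $1-\delta$, both have error $O(\eta/\phi)+\varepsilon$.*

**Theorem 3.3 (One Expanding Label).** *Suppose that Assumption 1 holds, label $1$ is $(\phi,\eta)$-expanding, $\Pr[b=1\mid y=1]\ge\rho>0$, and $\Pr[b=1,y=0]\le\eta$. Suppose that both views have ratio-$1$ learners. Given $\phi,\rho,\varepsilon$, an efficient reduction outputs a classifier for each view. With probability $1-\delta$, both have error $O(\eta/(\phi\rho))+\varepsilon$.*

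Neither algorithm uses labels or needs to know $\eta$.

A *black-box reduction with budget $m$* draws at most $m$ examples $(x_1,x_2,b)$ and makes at most $m$ calls. A call specifies a view, a possibly randomized weight $w(x_1,x_2,b)\in[-1,1]$, and an accuracy of at least $1/m$. It is answered by any hypothesis that satisfies the inequality in Definition 2. The reduction has no other access to the classes.

**Theorem 3.4 (The Ratio Is Optimal).** *Let $\phi\le1/32$, $\gamma\le1/64$, and $m\ge1$. There is a distribution over instances, on a domain of size $O(m^4/\phi)$, that satisfy the distributional assumptions of Theorem 3.2 with $\eta=0$. There is also a way of answering calls with ratio $1+C\phi\gamma$. Against these, every black-box reduction with budget $m$ has error at least $1/5$ on the first view, with probability at least $0.9$.*

**Theorem 3.5 (SQ Lower Bound).** *There is a constant $c_1>0$ such that the following holds for all $K\ge2$, all $\phi\le c_1/\sqrt{\log K}$, and all sufficiently large $d$. There are $\eta\le\phi/K$ and a family of instances in which*

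- *both views are standard Gaussian on $\mathbb R^d$;*
- *Assumption 1 holds for homogeneous halfspaces;*
- *both labels are $(\phi,0)$-expanding; and*
- *the hint is a known halfspace with $\operatorname{Cov}(b,y)\ge1/8$.*

*Any SQ algorithm that attains error $K\eta/\phi+c_1/\sqrt{\log K}$ on the first view, with probability $2/3$, needs $2^{\Omega(\sqrt d)}$ queries or tolerance $d^{-\Omega(1/(\phi^2\log K))}$. This remains true if it may ask for the labels of $c_1\sqrt d$ points of its choice.*

**Remark 3.6 (The Error Is Optimal).** Let $\phi\le1/2$ and $\eta\le\phi/4$. Both views take values in $\{0,1,*\}$. Give each of $(*,0),(0,*),(*,1),(1,*)$ mass $\eta/2$, and give $(*,*)$ mass $\eta/(2\phi)-\eta$. Split the remaining mass equally between $(0,0)$ and $(1,1)$. Let $b=\mathbf 1\{x_1=1\}$ and $y=h(x_1)$, where $h(0)=0$ and $h(1)=1$.

For either value of $h(*)$, Assumption 1 holds and both labels are $(\phi,0)$-expanding. Indeed, separating $*$ from the other point with its label costs at least $\eta/2=\phi\Pr[x_1=*]$. The observed data do not depend on $h(*)$, so the expected error is at least $\eta/(4\phi)$ for one of the two values.

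## 4 Proofs of Main Results (Theorems 3.2 and 3.3)

**Outline of this section.** Section 4.1 gives the descent procedure used in both theorems. Section 4.2 uses it first to obtain a moderately accurate classifier and then to halve its error repeatedly. Section 4.3 treats one expanding label.

### 4.1 Agreement Descent

For $\tau>0$, let $\psi$ be the even convex function with $\psi(0)=0$ and
$$
\psi'(u)=\operatorname{sign}(u)\min\{1,\ (|u|-\tau)_+/\tau\}.
$$
Its derivative is $(1/\tau)$-Lipschitz and satisfies
$$
|\psi'(u)|\le1,\qquad u\psi'(u)\ge\tau|\psi'(u)|,\qquad u\psi'(u)\ge|u|\,\mathbf 1\{|u|\ge2\tau\}.\tag{2}
$$
The procedure takes a *score* $a\in[-1,1]$, which is a signed weight that can be generated for each observed example.

> **Algorithm 1: Agreement-Descent$(a,\lambda,\tau,\xi)$**
>
> Set $f_1=f_2=0$ and $s=\tau\xi/16$. Repeat the following, with fresh samples.
>
> 1. Put $\Delta=f_1-f_2$, $\ w_1=\lambda a-\psi'(\Delta)$, and $w_2=\psi'(\Delta)$.
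> 2. For $i=1,2$, call the learner for view $i$ with weight $w_i/2$ and accuracy $\xi/8$. Let $h_i$ be its output.
> 3. Estimate $G=\sum_i\mathbb E[w_i(h_i-f_i)]$ within $\xi/8$. If the estimate is at most $3\xi/8$, return $(f_1,f_2)$.
> 4. Replace each $f_i$ by $(1-s)f_i+sh_i$.

**Lemma 4.1.** *Suppose that Assumption 1 holds, $\lambda,\xi\in(0,1]$, $\tau\in(0,1/16]$, and $1\le\alpha\le1+\tau/2$. With probability $1-\delta$, Algorithm 1 stops after $O(1/(\tau\xi^2))$ iterations and returns $f_i:\mathcal X_i\to[0,1]$ such that*
$$
\frac Q2+\lambda\,\mathbb E[a(y-f_1)]\le\lambda(\alpha-1)\operatorname{loss}_a(y)+4\eta+\xi,\tag{3}
$$
*where $Q=\mathbb E\big[|\Delta|\,\mathbf 1\{|\Delta|\ge2\tau\}\big]$.*

*Proof.* Give each call and estimate a failure probability equal to a small constant times $\delta\tau\xi^2$. Condition on their success throughout the first $1+128/(\tau\xi^2)$ iterations.

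**Step A (Termination).** Define
$$
L(f)=\mathbb E\,\psi(f_1-f_2)-\lambda\mathbb E[af_1].
$$
Initially $L=0$, and always $L\ge-1$. An update changes $\Delta$ by at most $2s$ pointwise. Since $\psi'$ is $(1/\tau)$-Lipschitz, the update lowers $L$ by at least $sG-2s^2/\tau$. Updates occur only when $G\ge\xi/4$, so each lowers $L$ by at least $\tau\xi^2/128$.

**Step B (Comparison with the label).** At termination, $G\le\xi/2$. By (1) and Definition 2,
$$
\mathbb E[w_i(h_i^\star-h_i)]\le(\alpha-1)\operatorname{loss}_{w_i}(h_i^\star)+\xi/4 .
$$
Sum over $i$ and add the bound on $G$. Then replace $h_i^\star$ by $y$ on both sides. Since $|w_1|\le2$ and $|w_2|\le1$, the replacement costs at most $3\alpha\eta\le4\eta$. Hence
$$
\sum_i\mathbb E[w_i(y-f_i)]\le(\alpha-1)\sum_i\operatorname{loss}_{w_i}(y)+4\eta+\xi .
$$
The left side equals $\lambda\mathbb E[a(y-f_1)]+\mathbb E[\Delta\psi'(\Delta)]$. By subadditivity, the identity $u_++(-u)_+=|u|$, and (2),
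$$
\sum_i\operatorname{loss}_{w_i}(y)\le\lambda\operatorname{loss}_a(y)+\mathbb E|\psi'(\Delta)|\le\lambda\operatorname{loss}_a(y)+\frac1\tau\mathbb E[\Delta\psi'(\Delta)].
$$
Because $\alpha-1\le\tau/2$, moving the last term to the left leaves at least $\frac12\mathbb E[\Delta\psi'(\Delta)]$ there. This is at least $Q/2$ by (2). ∎

### 4.2 Proof of Theorem 3.2 (Co-Training from a Weak Predictor)

We condition on the success of every run of Algorithm 1, dividing $\delta$ among the runs.

**Lemma 4.2 (Initial Classifier).** *Under the assumptions of Theorem 3.2, one run of Algorithm 1 gives a classifier on the first view with error at most $\gamma/40$.*

*Proof.* Let $a=b-b'$, where $b'$ is the hint of an independent example. Use $\lambda=\phi/8$ and $\tau=\xi=2c_0\phi\gamma$. Then $\alpha\le1+\tau/2$ and $\eta\le\tau/2$. Writing $\gamma^\star=\operatorname{Cov}(b,y)\ge\gamma$, we have
$$
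\mathbb E[a(y-f_1)]=\gamma^\star-\operatorname{Cov}(b,f_1).
$$

Let $A=\mathbb E|\Delta|$, so that $A\le Q+2\tau$. Lemma 2.1(b) gives $m_0,m_1\in[0,1]$ with
$$
N:=\mathbb E|f_1-m_y|\le(2A+2\eta)/\phi .
$$
Consequently $\operatorname{Cov}(b,f_1)\le(m_1-m_0)\gamma^\star+N$ and $\lambda N\le(A+\eta)/4$. Substituting into (3), and using $\operatorname{loss}_a(y)\le1$, gives
$$
\frac A4+\frac{\phi\gamma^\star}{8}(1-m_1+m_0)\le2\tau+\frac\tau{16}+\frac{17\eta}4\le5\tau .
$$
Both terms on the left are nonnegative. Thus $A\le20\tau$, which gives $N\le82c_0\gamma$. Also $1-m_1+m_0\le80c_0$, so $m_1\ge3/4$ and $m_0\le1/4$.

The classifier $\mathbf 1\{f_1\ge1/2\}$ can therefore err only when $|f_1-m_y|\ge1/4$. Its error is at most $4N\le\gamma/40$. ∎

The next step needs expansion only for small sets. For $\beta>0$, consider the condition that, for both labels $c$ and all $S_1,S_2$,
$$
\Pr[y=c,x_1\in S_1]\le\beta\ \Longrightarrow\ \Pr[y=c,x_1\in S_1]\le\frac{2\operatorname{dis}_c(S_1,S_2)+\eta}{\phi}.\tag{4}
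$$
By Lemma 2.1(a), it holds when both labels expand and have mass at least $2\beta$.

**Lemma 4.3 (Halving the Error).** *Suppose that Assumption 1 and (4) hold. Let $\tau=\phi/5000$ and $\alpha\le1+\tau/2$. Let $g$ be a classifier on the first view with error at most $e$, where*
$$
\max\{\varepsilon,4\eta/\tau\}\le e\le\beta/20 .
$$
*Run Algorithm 1 with $a=2g-1$, $\lambda=\tau$, and $\xi=\tau\varepsilon$. Then both classifiers $\mathbf 1\{f_i\ge1/2\}$ have error at most $e/2$.*

*Proof.* **Step A (The solution stays near the label).** For this score, $\operatorname{loss}_a(y)=\mathbb E|y-g|\le e$ and
$$
\mathbb E[a(y-f_1)]=\mathbb E|f_1-g|-\mathbb E|y-g| .
$$
Since $4\eta\le\tau e$ and $\xi\le\tau e$, inequality (3) gives $Q/2+\tau\mathbb E|f_1-g|\le4\tau e$. Therefore
$$
Q\le8\tau e\qquad\text{and}\qquad\mathbb E|f_1-y|\le5e.\tag{5}
$$

**Step B (False negatives).** Draw $u$ uniformly from $[1/2,3/4]$ and let $S_i=\{f_i<u\}$. The two sets disagree on a given pair with probability at most $4|\Delta|$.

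Pairs with $|\Delta|\ge2\tau$ contribute at most $4Q$ to the expected disagreement. A pair with $|\Delta|<2\tau\le1/8$ can be separated only if $f_1\in[1/8,7/8]$. This implies $|f_1-y|\ge1/8$, which has probability at most $40e$ by (5). Hence some $u$ satisfies
$$
\operatorname{dis}_1(S_1,S_2)\le4Q+8\tau\cdot40e\le352\tau e .
$$
For this $u$, (5) gives $\Pr[y=1,x_1\in S_1]\le20e\le\beta$, so (4) applies. Passing to the second view adds at most $\operatorname{dis}_1(S_1,S_2)$. Thus, for $i=1,2$,
$$
\Pr[y=1,f_i<1/2]\le\Pr[y=1,x_i\in S_i]\le\frac{3\cdot352\,\tau e+\eta}{\phi}\le\frac e4 .
$$

**Step C (False positives).** Repeat Step B for label $0$, with $u\in[1/4,1/2]$ and $S_i=\{f_i\ge u\}$. The same estimates give $\Pr[y=0,f_i\ge1/2]\le e/4$. ∎

*Proof of Theorem 3.2.* Since $\gamma\le\operatorname{Cov}(b,y)\le\Pr[y=0]\Pr[y=1]$, both labels have mass at least $\gamma$. So (4) holds with $\beta=\gamma/2$. We may assume $\varepsilon\le\gamma/40$. Then
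$$
e^\star:=\max\{\varepsilon,\ 20000\,\eta/\phi\}\le\gamma/40=\beta/20 .
$$
Start with the classifier of Lemma 4.2 and apply Lemma 4.3 a total of $\lceil\log_2(1/\varepsilon)\rceil$ times. Each application replaces an error bound $e\in[e^\star,\beta/20]$ by $\max\{e/2,e^\star\}$, and its parameters depend on neither $e$ nor $\eta$. The final error on each view is at most $e^\star$.

By Lemma 4.1, the total number of iterations is $O\big((\phi\gamma)^{-3}+\phi^{-3}\varepsilon^{-2}\log(1/\varepsilon)\big)$. Each $f_i$ is a weighted sum of hypotheses returned by the learners, so all weights can be evaluated efficiently. ∎

### 4.3 Proof of Theorem 3.3 (One Expanding Label)

Expansion no longer controls false positives. We control them by charging for every positive prediction. Run Algorithm 1 once, with
$$
a=b-\rho/2,\qquad\lambda=\phi/8,\qquad\tau=\xi=\phi\rho\varepsilon/C .
$$
Let $A=\mathbb E|\Delta|\le Q+2\tau$. Lemma 2.1(b) gives $m_1\in[0,1]$ with
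$$
N:=\mathbb E[y|f_1-m_1|]\le(2A+\eta)/\phi .
$$
The assumptions on the hint imply
$$
\mathbb E[ya(1-f_1)]\ge\frac\rho2(1-m_1)\Pr[y=1]-N
$$
and
$$
-\mathbb E[(1-y)af_1]\ge\frac\rho2\mathbb E[(1-y)f_1]-\eta .
$$
Put $M=(1-m_1)\Pr[y=1]+\mathbb E[(1-y)f_1]$. Adding the two inequalities gives $\mathbb E[a(y-f_1)]\ge\rho M/2-N-\eta$. Substituting into (3) with $\alpha=1$, we obtain
$$
\frac A4+\frac{\phi\rho}{16}M\le2\tau+5\eta .
$$
Hence $\mathbb E|f_i-y|\le N+M+A=O((\tau+\eta)/(\phi\rho))$ for both views. Thresholding at $1/2$ at most doubles this quantity. Taking $C$ large enough proves the theorem. ∎

## 5 Applications

### 5.1 Learning from a Single Labeled Example

**Theorem 5.1.** *Let $\mathcal X_i\subseteq\mathbb R^d$. Suppose that Assumption 1 holds and that both labels are $(\phi,\eta)$-expanding and have mass at least $\rho$. Let $\zeta=c_2\phi\rho^2$ for a small absolute constant $c_2$. Suppose that $\eta\le\zeta^2$ and that each $h_i^\star$ is within $\zeta$ in $L_2(\mathcal D_i)$ of a polynomial of degree $k$.*

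*Then $\mathrm{poly}(d^k,1/\zeta)$ time and unlabeled pairs, together with one labeled example, give a classifier with error at most $\rho/40$, with probability $0.9$. An efficient reduction to learners of ratio $1+c_0\phi$ then gives error $O(\eta/\phi)+\varepsilon$.*

*Proof.* Draw $\mathrm{poly}(d^k,1/\zeta)$ pairs and let $\widehat{\mathbb E}$ denote their empirical mean.

**Step A (A semidefinite program).** Find vector-valued polynomials $F_1,F_2$ of degree $k$ such that
$$
\widehat{\mathbb E}\big|\|F_i\|^2-1\big|\le C\zeta,\qquad
\widehat{\mathbb E}\|F_1-F_2\|^2\le C\zeta^2,\qquad
\|\widehat{\mathbb E}F_1\|^2\le(1-\rho)^2 .
$$
These constraints are convex in the Gram matrix of the coefficient vectors.

To see that they are feasible, let $Y=2y-1$. There are degree-$k$ polynomials $P_i$ with $\|P_i-Y\|_2\le2\zeta+2\sqrt\eta\le4\zeta$. By the inequalities of Markov and Hoeffding, with probability $0.97$ we have $\widehat{\mathbb E}(P_i-Y)^2=O(\zeta^2)$ for both $i$, and $|\widehat{\mathbb E}Y|\le1-2\rho+\zeta$. Then $F_i=P_i$ satisfies all three constraints with slack.

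**Step B (Rounding).** Draw a Gaussian vector $r$ and put $S_i=\{x:r\cdot F_i(x)\ge0\}$. A random hyperplane separates unit vectors $v,v'$ with probability between $(1-v\cdot v')/3$ and $\|v-v'\|/2$ [GW95].

Let $\bar F_i=F_i/\|F_i\|$. On the $O(\zeta)$ fraction of the sample where $F_i=0$, use any unit vector. This affects the estimates below by $O(\zeta)$. The first constraint gives $\widehat{\mathbb E}\|\bar F_i-F_i\|\le C\zeta$. By the second, the expected empirical disagreement of $S_1$ and $S_2$ is $O(\zeta)$.

By the third constraint, $\|\widehat{\mathbb E}\bar F_1\|\le1-\rho/2$. Let $q$ be the empirical mass of $S_1$. Applying the separation bound to two independent sample points gives
$$
\mathbb E_r[2q(1-q)]\ge\frac{1-\|\widehat{\mathbb E}\bar F_1\|^2}{3}-O(\zeta)\ge\frac\rho8 .
$$
Hence $q(1-q)\ge\rho/32$ with probability at least $\rho/8$. By Markov's inequality, the empirical disagreement is $O(\zeta/\rho)$ except with probability $\rho/16$. Both properties can be checked, so $O(1/\rho)$ trials find sets that have both, with probability $0.99$.

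**Step C (Identifying the label).** By uniform convergence for degree-$k$ polynomial threshold functions, with probability $0.99$ the true disagreement is $O(\zeta/\rho)$ and $\mathcal D_1(S_1)\in[\rho/64,1-\rho/64]$. By Lemma 2.1(a), $\mathbf 1_{S_1}$ agrees with a function of $y$ outside an event of probability $O(\zeta/(\phi\rho))\le\rho/1000$. That function cannot be constant.

Thus $\mathbf 1_{S_1}$ or its complement has error at most $\rho/1000$. The labeled example selects the correct one with probability at least $0.999$. Finally, iterate Lemma 4.3 with $\beta=\rho/2$. ∎

We combine this theorem with the following known results.

- If every concept is within $\varepsilon$ in $L_1(\mathcal D_i)$ of a degree-$k$ polynomial, then agnostic learning to error $\mathrm{opt}+O(\varepsilon)$ takes time $\mathrm{poly}(d^k/\varepsilon)$ [KKMS08].
- A set of Gaussian surface area $\Gamma$ is within $\zeta$ in $L_2(\mathcal N)$ of a polynomial of degree $O(\Gamma^2/\zeta^4)$ [KOS08].
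- The surface area is $O(\sqrt{\log t})$ for polytopes with $t\ge2$ facets (Nazarov; see [KOS08]), $O(d^{1/4})$ for convex sets [Bal93], and $O(t)$ for degree-$t$ polynomial threshold functions [Kan11].
- A circuit of size $s$ and depth $t$ is within $\zeta$ in $L_2$ of a polynomial of degree $O(\log(s/\zeta))^t$ on the uniform cube [LMN93].

Together with Lemma 3.1(a), these give the following corollary.

**Corollary 5.2.** *Under the expansion, balance, and noise assumptions of Theorem 5.1, each class below can be co-trained from one labeled example to error $O(\eta/\phi)+\varepsilon$, with probability $0.8$. The running time is $\mathrm{poly}(d^k,P)$, where $P=\mathrm{poly}(1/(\phi\rho\varepsilon))$.*

| Class | Marginal of each view | Degree $k$ |
|---|---|---|
| Polytopes with $t$ facets | Gaussian | $P\log t$ |
| Degree-$t$ polynomial threshold functions | Gaussian | $Pt^2$ |
| Convex sets | Gaussian | $P\sqrt d$ |
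| $\mathsf{AC}^0$ circuits of size $s$ and depth $t$ | Uniform on $\{0,1\}^d$ | $O(\log(sP))^t$ |

### 5.2 Multi-Index Models

A distribution $\mathcal P$ is *$(q,\sigma)$-smooth* if $\mathcal P(S)\le\mathcal N(S)^{1/q}/\sigma$ for every measurable $S$ [LMZ26]. For such marginals and $\kappa\in(0,1/2)$, Diakonikolas, Iakovidis, Kane, and Ma [DIKM26, Theorem 1.6 and Section 1.2.1] give learners with error $(1+\kappa)\mathrm{opt}+\varepsilon$. Their running time is $d^{O(\ell(\kappa))}$ times a factor independent of $d$. That factor is quasi-polynomial in $1/(\sigma\varepsilon)$ when the other parameters are fixed. The exponents are as follows.

| Class | $\ell(\kappa)$ |
|---|---|
| Halfspaces | $O(1/\kappa^2)$ |
| Arbitrary functions of $k$ halfspaces | $\widetilde O(k^5/\kappa^4)$ |
| Convex concepts of intrinsic dimension $k$ | $\widetilde O(k^5/\kappa^4)$ |

A reweighting with density $O(1/\varepsilon)$ is $(q,\Omega(\sigma\varepsilon))$-smooth, so Lemma 3.1(b) applies.

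**Corollary 5.3.** *Under the distributional assumptions of Theorem 3.2, with $(q,\sigma)$-smooth views, these classes can be co-trained to error $O(\eta/\phi)+\varepsilon$ in time $d^{O(\ell(c_0\phi\gamma))}\cdot F$. Here $F$ is independent of $d$, and it is quasi-polynomial in $1/\varepsilon$ when the other parameters are fixed.*

For halfspaces and constant $\gamma$, the exponent is $O(1/\phi^2)$. Theorem 3.5, with $K$ a large constant, matches it up to a constant factor.

## A Proof of Theorem 3.4 (Impossibility for Black-Box Reductions)

We arrange the domain along a path on which the probability of label $1$ changes slowly. A random classifier with the correct bias at each level is then a valid answer to almost every call.

**Construction.** Let $L$ be the largest even integer at most $1/(16\phi)$, so $L\ge\max\{2,1/(32\phi)\}$. Put $\kappa=16\gamma\le1/4$ and
$$
p_j=\frac12+\kappa\Big(\frac jL-\frac12\Big)\in\Big[\frac14,\frac34\Big],\qquad 0\le j\le L+1 .
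$$
Both views have domain $[L+1]\times[N]$, where $N=Cm^4$ is even. Choose $h^\star$ uniformly among the functions that label exactly half of each level $\{t\}\times[N]$ with $1$. Let $\mathcal H_1=\mathcal H_2=\{h^\star\}$.

To draw an example, choose $j$ uniformly from $[L]$ and $y\sim\mathrm{Bernoulli}(p_j)$. Independently for $i=1,2$, choose $t_i$ uniformly from $\{j,j+1\}$, and choose $x_i$ uniformly among the points of level $t_i$ with label $y$. Set $b=\mathbf 1\{t_1>L/2\}$. The instance is noise-free, and
$$
\operatorname{Cov}(b,y)=\frac\kappa{L^2}\Big(\frac{L^2}8-\frac14\Big)\ge\gamma .
$$

**Expansion.** Fix $c,S_1,S_2$, and let $q_j=\Pr[x_1\in S_1\mid j,y=c]$. Given $j$ and $y=c$, the views are independent, so the sets disagree with probability at least $\min\{q_j,1-q_j\}$. There are three cases.

- If every $q_j\le3/4$, then $\operatorname{dis}_c\ge\Pr[y=c,x_1\in S_1]/3$.
- If every $q_j\ge1/4$, then $\operatorname{dis}_c\ge\Pr[y=c,x_1\notin S_1]/3$.
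- Otherwise some $q_j$ lies in $[1/4,3/4]$, because $|q_j-q_{j+1}|\le1/2$. Then $\operatorname{dis}_c\ge1/(16L)\ge\phi$.

Thus both labels are $(\phi,0)$-expanding.

**The target stays hidden.** Give the reduction its $m$ examples at the start, and condition on these examples and their labels. Then $h^\star$ is uniform among the balanced labelings that agree with at most $2m$ revealed points. Let $\mathcal D_0$ draw $(y,t_1,t_2)$ as above, and then draw each $x_i$ uniformly from its whole level.

**Claim A.1.** *For every fixed $F(x_1,x_2,y)\in[0,1]$, we have $\mathbb E_{h^\star}\big[(\mathbb E_{\mathcal D}F-\mathbb E_{\mathcal D_0}F)^2\big]=O(m/N)$.*

*Proof.* Draw $h^\star$, and then draw two examples from $\mathcal D$. Except with probability $O(m/N)$, their four points are distinct and unrevealed. Given this event, the labels, and the levels, the points are uniform among such quadruples, by symmetry. So the two examples are within total variation distance $O(m/N)$ of $\mathcal D_0\otimes\mathcal D_0$. The first two moments of $\mathbb E_{\mathcal D}F$ therefore agree with those of the constant $\mathbb E_{\mathcal D_0}F$, up to $O(m/N)$. ∎

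**Answering calls.** For each call, draw a fresh $h'$ with independent values $h'(t,u)\sim\mathrm{Bernoulli}(p_t)$. Return $h'$ if it is a valid answer with ratio $\alpha=1+4\kappa/L=1+O(\phi\gamma)$. Otherwise return $h^\star$.

Consider the process that always returns $h'$. Under our conditioning, its calls and output are independent of $h^\star$. Fix a call with view $i$ and weight $w$. Under $\mathcal D_0$, the probability of $y=1$ given $(x_1,x_2)$ lies in $[1/4,3/4]$ and is within $\kappa/L$ of $p_{t_i}$. Hence, with both losses computed under $\mathcal D_0$,
$$
\mathbb E_{h'}\operatorname{loss}_w(h')\le\alpha\operatorname{loss}_w(y).
$$
Moreover, this loss of $h'$ is a sum of independent terms with total variance $O(1/N)$.

Apply Claim A.1 to the losses of $h'$ and $y$. By Chebyshev's inequality, $h'$ is valid under $\mathcal D$ with accuracy $1/m$, except with probability $O(m^3/N)$. The two processes therefore coincide on all $m$ calls, except with probability $O(m^4/N)$.

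Every classifier has error at least $1/4$ under $\mathcal D_0$. By Claim A.1, the output has error at least $1/5$ under $\mathcal D$, except with a further probability $O(m/N)$. Taking $C$ large enough completes the proof. ∎

## B Proof of Theorem 3.5 (SQ Lower Bound)

### B.1 Hiding a Short Interval

**Lemma B.1.** *Let $\ell\ge1$ and $\theta=1/(6\sqrt{\ell+1})$. For each interval $I$ of length $\theta$, there is a function $a_I$ that vanishes on $I$, takes values in $[1/2,3/2]$ elsewhere, and satisfies*
$$
\mathbb E_{z\sim\mathcal N}[a_I(z)p(z)]=\mathbb E_{z\sim\mathcal N}[p(z)]
$$
*for every polynomial $p$ of degree at most $\ell$. It is jointly measurable in $I$ and $z$.*

*Proof.* Let $W=\{p(z)e^{-z^2/2}:\deg p\le\ell\}\subset L_2(dz)$. The Hermite functions $e_0,\dots,e_\ell$ form an orthonormal basis of $W$. Mehler's formula states that, for $0<r<1$,
$$
\sum_{j\ge0}r^je_j(z)^2=\frac{1}{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{1-r}{1+r}z^2\Big).
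$$
Taking $r=\ell/(\ell+1)$ gives $\sum_{j\le\ell}e_j(z)^2\le B:=2\sqrt{\ell+1}$. Thus $\|k\|_\infty\le\sqrt B\|k\|_2$ for $k\in W$. Since $\theta B=1/3$,
$$
\int_{I^c}k^2\ge\frac23\|k\|_2^2\qquad\text{and}\qquad\Big|\int_Ik\Big|\le\theta\sqrt B\,\|k\|_2 .
$$
So there is a unique $k_I\in W$ with $\int_{I^c}k_Ik=\int_Ik$ for all $k\in W$, and it depends continuously on $I$. Taking $k=k_I$ gives $\|k_I\|_2\le\frac32\theta\sqrt B$, and hence $\|k_I\|_\infty\le1/2$. Set $a_I=\mathbf 1_{I^c}(1+k_I)$. ∎

### B.2 The Instances

Fix $R\ge2$ and $\ell\ge1$, and let $\delta=\theta/R<1/8$ be a step size. Write $x=(s,u)\in\mathbb R\times\mathbb R^n$, where $n=d-1$. For a unit vector $v\in\mathbb R^n$, define
$$
h_v(s,u)=\mathbf 1\{Rs\ge v\cdot u\}.
$$
Put $a_s=a_{[Rs,Rs+\theta]}$ and $\omega(s)=\min\{\nu(s),\nu(s+\delta)\}$. The law $\mathcal D_v$ of $(x_1,x_2)$ is the sum of three symmetric measures.

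1. **Steps.** The pair $((s,u),(s+\delta,u))$ and its reverse each have measure $\frac18\,\omega(s)\,a_s(v\cdot u)\,ds\,d\mathcal N(u)$.
2. **Jumps.** For each of $J=\{s\ge1\}$ and $J=\{s\le-1\}$, include $\delta\,\mathcal N|_J\otimes\mathcal N|_J$. The restrictions are not normalized.
3. **Diagonal.** Put the remaining mass on pairs $(x,x)$, so that both marginals equal $\mathcal N$.

The steps have marginal at most $\frac38\mathcal N$, and the jumps have marginal at most $\frac18\mathcal N$. The diagonal therefore has density at least $1/2$ relative to $\mathcal N$.

Let $y=h_v(x_1)$. A step never changes $h_v$, because $a_s$ vanishes on $[Rs,Rs+\theta]$. A jump changes $h_v$ only if an endpoint has $|v\cdot u|\ge R$. Thus Assumption 1 holds with $\eta=\delta e^{-R^2/2}$.

Let $b$ indicate that the first coordinate of $x_1$ is nonnegative. Then $\Pr[b\ne y]=\arctan(1/R)/\pi$, so
$$
\operatorname{Cov}(b,y)=\frac14-\frac12\Pr[b\ne y]\ge\frac18 .
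$$

**Lemma B.2.** *Both labels are $(c_3\delta,0)$-expanding, for an absolute constant $c_3>0$.*

*Proof.* We treat label $1$. For label $0$, reverse the direction of $s$ in the argument. Fix $S_1,S_2$, and let $H=\{h_v=1\}$, $\chi=\mathbf 1_{S_1}$, and
$$
\mathcal E=\Pr[x_1,x_2\in H,\ \chi(x_1)\ne\chi(x_2)].
$$
The diagonal gives $\mathcal N(H\cap(S_1\triangle S_2))\le2\operatorname{dis}_1(S_1,S_2)$. Hence $\mathcal E\le3\operatorname{dis}_1(S_1,S_2)$.

The set $F=H\cap\{s\ge1\}$ has mass at least $1/13$. Let $Z\subseteq H$ be the set on which $\chi$ differs from its majority value on $F$. The jumps give
$$
\mathcal N(Z\cap F)=O(\mathcal E/\delta).\tag{6}
$$

Now fix $r\in[1,2]$. From a point $(s,u)\in Z$ with $s<1$, increase $s$ in steps of $\delta$ until it enters $[r,r+\delta)$. The path stays in $H$. Either it ends in $Z$, or $\chi$ changes on one of its steps.

For $s'\le3$, the total density of starting points whose path can visit $s'$ is at most
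$$
\sum_{j\ge0}\nu(s'-j\delta)\le\nu(s')\sum_{j\ge0}e^{3j\delta-(j\delta)^2/2}=O(\nu(s')/\delta).
$$
For almost every $(s',u)\in H$ with $s'\le2$, the upward step has density at least $\omega(s')/16=\Omega(\nu(s'))$. Charging each starting point to its endpoint, or to a step on which $\chi$ changes, gives
$$
\mathcal N(Z\setminus F)\le\frac C\delta\Big(\mathcal N(Z\cap\{r\le s<r+\delta\})+\mathcal E\Big).
$$
Averaged over $r\in[1,2]$, the first term in parentheses is at most $\delta\,\mathcal N(Z\cap F)$. With (6), this yields $\mathcal N(Z)=O(\mathcal E/\delta)$. The minimum in Definition 1 is at most $\mathcal N(Z)$, which proves the lemma. ∎

### B.3 Bounding the Information in a Query

Two random unit vectors have inner product larger than $n^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt n/2}$. So there is a set $V$ of $\lfloor e^{\sqrt n/4}\rfloor$ unit vectors with $|v\cdot v'|\le n^{-1/4}$ for all distinct $v,v'\in V$. For large $n$, the corresponding halfspaces disagree on mass at least $1/(\pi\sqrt{R^2+1})>1/(4R)$. A fixed classifier therefore has error at most $1/(8R)$ for at most one $v\in V$.

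Let $\mathcal D_0$ be the construction with $a_s\equiv1$. Let $\mu$ be the sum of its steps, its jumps, and a full copy of $\mathcal N$ on the diagonal. The total mass of $\mu$ is at most $2$.

The density $g_v=d(\mathcal D_v-\mathcal D_0)/d\mu$ is bounded by $1$ in absolute value and vanishes on jumps. On steps and on the diagonal, for each fixed $s$, it is a function of $v\cdot u$. By Lemma B.1, this function has no Hermite components of degree at most $\ell$. Since $u$ is standard Gaussian on these parts of $\mu$,
$$
|\langle g_v,g_{v'}\rangle_\mu|\le2|v\cdot v'|^{\ell+1}.
$$

Put $\tau=3n^{-(\ell+1)/8}$. The hint is a fixed function of $x_1$, so a query is a function $q(x_1,x_2)\in[-1,1]$. Let $A$ be the set of $v\in V$ with $|\mathbb E_{\mathcal D_v}q-\mathbb E_{\mathcal D_0}q|>\tau$. For a suitable choice of signs, Cauchy–Schwarz gives
$$
\tau^2|A|^2\le\|q\|_\mu^2\,\Big\|\sum_{v\in A}\pm g_v\Big\|_\mu^2\le4|A|+4n^{-(\ell+1)/4}|A|^2 .
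$$
Hence $|A|\le8/\tau^2$.

Consider an algorithm that makes $T$ statistical queries of tolerance at least $\tau$, and $m$ label queries. Answer each statistical query according to $\mathcal D_0$ whenever that answer is valid. Fix the algorithm's coins. For each of the $2^m$ strings of label answers, consider the run in which all statistical queries are answered according to $\mathcal D_0$. These answers are valid for all but $8T/\tau^2$ vectors, and the output is accurate for at most one vector. The probability of error at most $1/(8R)$, for a uniform $v\in V$, is therefore at most
$$
\frac{2^m(1+8T/\tau^2)}{|V|}.
$$
This tends to zero when $T,2^m\le e^{\sqrt n/10}$.

**Choice of parameters.** Take $R=C\sqrt{\log K}$, and let $\ell$ be the largest integer for which $c_3\delta\ge\phi$. For $c_1$ small enough, $\ell\ge1$. Maximality gives $\ell=\Omega(1/(\phi^2\log K))$ and $\delta\le2\phi/c_3$. For $C$ large enough,
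$$
\frac{K\eta}\phi\le\frac{2K}{c_3}e^{-R^2/2}\le\frac1{16R}.
$$
In particular, $\eta\le\phi/K$. Finally, choose $c_1$ so that $c_1/\sqrt{\log K}\le1/(16R)$. The error required in Theorem 3.5 is then at most $1/(8R)$, and $\tau=d^{-\Omega(1/(\phi^2\log K))}$. ∎
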